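# The Least Size of Separable and Semiseparable Forms of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolev's interval method for finding all solutions of a non-linear system first rewrites it, with additional unknowns, in separable form (sums of functions of one variable) or in semiseparable form (products of two variables are also allowed). We determine the order of the least number of unknowns for $n\ge2$ polynomial equations of degree $d\ge2$ in $n$ variables, when the form has factorable components and is valid for every right-hand side. For fixed $n$ the two orders are $d^{(n-1)/2}$ and $d^{\min\{(n-1)/2,\,n/3\}}$. For fixed $d$ they are $n^{\lfloor d/2\rfloor+1}$ and $n^{\lfloor d/3\rfloor+1}$. The upper bounds are constructive and hold for every system. The lower bounds hold for almost every system and for an explicit one, even if the form is implicit, singular or overdetermined.

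## 1. Introduction

Let $\psi:R^n\to R^n$ be a polynomial map of degree at most $d$, where $n,d\ge2$, and let $X$ be a compact box with non-empty interior. Consider the system

$$\psi(x)=y,\qquad x\in X. \tag{1.1}$$

The number of coefficients of $\psi$ is $M=n\binom{n+d}{d}$.

Kolev [8] encloses all solutions of such a system by passing to a larger system of *separable* form, obtained by Yamamura's algorithm [17]. Each iteration then inverts one real matrix, whose order is the number of unknowns of the larger system. To reduce this number, Kolev also introduces a *semiseparable* form. His example in 9 unknowns has 43 unknowns after the first conversion and 20 after the second, and he asks how the two conversions compare in efficiency. We settle the comparison of their sizes for general polynomial systems.

A *form* of $\psi$ is a system of any finite number $r$ of equations

$$f(w)=0,\qquad w=(x,u,y)\in X\times U\times Y, \tag{1.2}$$

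whose solution set projects onto $\{(x,\psi(x)):x\in X\}$ when $u$ is dropped. Here $U$ and $Y$ are compact boxes. The *size* of the form is the number $N=n+\dim u$ of unknowns. The form is semiseparable if

$$f_i(w)=\sum_j f_{ij}(w_j)+\sum_{j<k}b_{ijk}w_jw_k,\qquad i=1,\dots,r, \tag{1.3}$$

and separable if, in addition, all $b_{ijk}$ vanish. The functions $f_{ij}$ are its *components*.

Thus a form must be valid for every right-hand side $y$, as both conversions in [8] are. Without this requirement, a finite solution set, once known, could be written down by interpolation with one auxiliary variable. The components must also be restricted. If they are merely continuous, Kolmogorov's theorem [9] always gives a separable form of size $3n+1$. We call a form *admissible* if **at least one** of the following conditions holds.

- **(F)** The components are factorable. That is, they are built from the argument and real constants by finitely many arithmetic operations, powers, exp, log, sin, cos, sqrt and abs, with every intermediate result continuous on the interval concerned.
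- **(R)** We have $r=N$, and there is an interior solution near which the components are of class $C^d$ and at which $\partial f/\partial(x,u)$ is non-singular.

Condition (F) imposes nothing on the Jacobian or on the number of equations, and $u$ need not be determined by $x$.

THE SIZE PROBLEM. *Given $\psi$ and $X$, find the least size $N_{\rm sep}$ of an admissible separable form and the least size $N_{\rm semi}$ of an admissible semiseparable form.*

There are three groups of earlier results.

1. Yamamura's algorithm [17] gives a size at most proportional to the number of operations in the expression. Standard reductions to quadratic constraints work monomial by monomial (see [7] and its references). Lower bounds are known for the different problem of quadratizing a function of binary variables [1].
2. Every polynomial is a sum of univariate polynomials in $\binom{n+d-1}{d}$ fixed linear forms [13]. For fixed $n$ this gives $N_{\rm sep}=O(d^{n-1})$.
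3. Every evaluation scheme with few multiplications gives a small form. The method of Paterson and Stockmeyer [12] yields $O(d^{n/2})$ for fixed $n$, and Lovett [10] obtains $\binom{n+d}{d}^{1/2}(nd)^{O(1)}$ in general. In the worst case, the number of multiplications is at least of order $\binom{n+d}{d}^{1/2}$ (see [10]).

In this paper, forms whose size is below this square-root bound are constructed, and matching lower bounds are proved. Table 1 gives the resulting orders. They are upper bounds for every $\psi$. They are also lower bounds for almost every $\psi$, and for the system whose coefficients are the $d$-th roots of the first $M$ primes.

*Table 1. Order of the least size of an admissible form.*

| | $N_{\rm sep}$ | $N_{\rm semi}$ |
|---|---|---|
| $n$ fixed, $d\to\infty$ | $d^{(n-1)/2}$ | $d^{\min\{(n-1)/2,\,n/3\}}$ |
| $d$ fixed, $n\to\infty$ | $n^{\lfloor d/2\rfloor+1}$ | $n^{\lfloor d/3\rfloor+1}$ |
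| $\min\{n,d\}\to\infty$ | $M^{1/2+o(1)}$ | $M^{1/3+o(1)}$ |

The last two entries of the first column correspond to ordinary multiplication counts, and the upper bound in the last of them is Lovett's. What we add there is the lower bound for all admissible forms, which need not be evaluation schemes. We have not found the other four entries in the literature.

The lower bounds use several known ideas. Counting derivatives to exclude superpositions goes back to Hilbert and Ostrowski [11]; see [14] for a recent version for feed-forward networks. Hard polynomials with algebraic coefficients come from Strassen [15], and roots of primes are used in [2]. Cutting a computation at a balanced place is standard in circuit complexity [16]. Our treatment of singular forms is akin to Bürgisser's perturbation of multiple factors [4].

Section 2 contains the constructions and an example. The lower bounds and the main theorem are proved in Section 3. Section 4 discusses the consequences and limits of the results.

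## 2. Constructing Small Forms

All forms in this section are *triangular*:

$$u_l=\varphi_l(x,u_1,\dots,u_{l-1}),\qquad l=1,\dots,N-n, \tag{2.1a}$$

$$y_i=\chi_i(x,u),\qquad i=1,\dots,n. \tag{2.1b}$$

Here $\varphi_l$ and $\chi_i$ are separable or semiseparable polynomials, and $U$, $Y$ are boxes containing the ranges of $u$, $y$. These forms satisfy (F). Their solutions correspond one-to-one to those of (1.1). Eliminating the unit triangular block shows that the Jacobian determinant with respect to $(x,u)$ is $\pm\det\psi'(x)$. Hence the non-singularity required for quadratic convergence in [8, Theorem 2.4] is preserved.

In a separable form, products are removed as in [17] by the identity

$$ab=\tfrac12\big((a+b)^2-a^2-b^2\big). \tag{2.2}$$

Using $ab$ as a term of an equation costs one new variable, namely $a+b$. Making $ab$ itself a variable costs two. In a semiseparable form these costs are zero and one.

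### 2.1. The New Separable Form

One auxiliary variable may enter each equation through a different component. To exploit this, we use one small set of linear forms many times. Put

$$\tilde x=(x_2,\dots,x_n),\qquad q=\lceil\sqrt{d+1}\,\rceil,\qquad \Gamma=\{0,\dots,q-1\}^{n-1}.$$

LEMMA 2.1. *Every polynomial in $x$ of degree at most $d$ can be written as*

$$\sum_{\beta\in\Gamma}\tilde x^{\,q\beta}\sum_{\gamma\in\Gamma}g_{\beta\gamma}(x_1+\gamma\cdot\tilde x), \tag{2.3}$$

*where the $g_{\beta\gamma}$ are univariate polynomials of degree at most $d$.*

*Proof.* The expressions (2.3) form a linear space. We show by induction on $a$ that it contains every monomial $x_1^a\tilde x^\alpha$ with $a+|\alpha|\le d$.

Since $d<q^2$, we can write $\alpha=q\beta+\rho$ with $\beta,\rho\in\Gamma$. Let $k=a+|\rho|$. Let $\Delta^\rho$ be the mixed forward difference of order $\rho$ in $\gamma$, with unit steps, taken at $\gamma=0$. It uses only points of $\Gamma$. We have $\Delta^\rho\gamma^\rho=\rho!$, and $\Delta^\rho\gamma^\sigma=0$ unless $\sigma\ge\rho$ componentwise. The multinomial theorem therefore gives constants $c_\sigma$ with

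$$\Delta^\rho(x_1+\gamma\cdot\tilde x)^k=\frac{k!}{a!}\,x_1^a\tilde x^\rho+\sum_{|\rho|<|\sigma|\le k}c_\sigma x_1^{k-|\sigma|}\tilde x^\sigma. \tag{2.4}$$

Multiply (2.4) by $\tilde x^{\,q\beta}$. The left-hand side now has the form (2.3). The first term on the right becomes a non-zero multiple of $x_1^a\tilde x^\alpha$. The other terms have the same total degree and a smaller exponent of $x_1$, and they are absent when $a=0$. This completes the induction. □

PROCEDURE 1. Expand each $\psi_i$ as in (2.3), with polynomials $g_{i\beta\gamma}$.

*Step 1.* Introduce $t_\gamma=x_1+\gamma\cdot\tilde x$ for $\gamma\in\Gamma$.

*Step 2.* Introduce $m_\beta=\tilde x^{\,q\beta}$ for $\beta\in\Gamma$, in order of increasing degree. Each is a power of one variable or a product of two earlier ones.

*Step 3.* Introduce $s_{i\beta}=\sum_\gamma g_{i\beta\gamma}(t_\gamma)$ for $i=1,\dots,n$ and $\beta\in\Gamma$.

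*Step 4.* Write $y_i=\sum_\beta m_\beta s_{i\beta}$ and apply (2.2).

The four steps cost at most $|\Gamma|$, $2|\Gamma|$, $n|\Gamma|$ and $n|\Gamma|$ variables. We have proved the following result.

THEOREM 2.1. *Every $\psi$ has a triangular separable form of size at most*

$$n+(2n+3)\lceil\sqrt{d+1}\,\rceil^{\,n-1}.$$

### 2.2. Grouping of Monomials

The remaining constructions split monomials into factors, as in [10], [12]. A semiseparable equation can hold a whole quadratic form, so it permits three factors instead of two.

LEMMA 2.2. *Let $\mathcal A$ and $\mathcal B$ be sets of monomials whose non-constant members are already variables.*

*a) If every monomial of degree at most $d$ lies in $\mathcal A\cdot\mathcal B$, then at most $2n|\mathcal B|$ further variables complete a separable form.*

*b) If every such monomial lies in $\mathcal A\cdot\mathcal A\cdot\mathcal B$, then at most $n|\mathcal B|$ further variables complete a semiseparable form.*

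*Proof.* Write $\psi_i=\sum_{b\in\mathcal B}b\,s_{ib}$, where $s_{ib}$ is linear in the members of $\mathcal A$ in case a) and quadratic in them in case b). Introduce the $s_{ib}$ as variables. In case a), also apply (2.2). □

THEOREM 2.2. *Every $\psi$ has triangular forms of the following sizes:*

*a) for fixed $n$, a semiseparable form of size $O(d^{n/3})$;*

*b) for fixed $d$, a separable form of size $O(n^{\lfloor d/2\rfloor+1})$ and a semiseparable form of size $O(n^{\lfloor d/3\rfloor+1})$;*

*c) with absolute implied constants, a separable form of size $O((n+d)^5M^{1/2})$ and a semiseparable form of size $O((n+d)^5M^{1/3})$.*

*Proof.* a) Let $q=\lceil(d+1)^{1/3}\rceil$, and put

$$\mathcal M_l=\{x^{q^l\alpha}:\alpha\in\{0,\dots,q-1\}^n\},\qquad l=0,1,2.$$

These monomials cost at most $3q^n$ variables. Writing exponents in base $q$ shows that Lemma 2.2 b) applies with $\mathcal A=\mathcal M_0\cup\mathcal M_1$ and $\mathcal B=\mathcal M_2$.

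In the rest of the proof, $k=2$ for separable forms and $k=3$ for semiseparable ones.

b) Put $a=\lfloor d/k\rfloor+1$. Let $\mathcal A$ and $\mathcal B$ consist of all monomials of degree at most $a$ and at most $a-1$, respectively. They cost $O(n^a)$ variables, and $n|\mathcal B|=O(n^a)$. Lemma 2.2 applies because $ka-1\ge d$.

c) Put $\ell=n+d$. Encode $x^\alpha$ as a word with $d$ stars and $n$ bars: $\alpha_1$ stars, a bar, ..., $\alpha_n$ stars, a bar, and $d-|\alpha|$ stars. Give a star the weight $\log(\ell/d)$ and a bar the weight $\log(\ell/n)$. Every such word has the same weight $H$, and

$$e^H=\frac{\ell^\ell}{d^dn^n}\le(\ell+1)\binom{\ell}{d}\le(\ell+1)M.$$

Cut each word into $k$ consecutive, possibly empty, pieces of weight at most $H/k+\log\ell$. The numbers $e^{-\text{weight}}$ sum to 1 over all strings of a given length. Hence there are at most $\ell e^{H/k}$ different pieces of each length.

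A piece, together with the number of bars preceding it, determines a monomial of degree at most $d$. The product of the $k$ monomials so obtained is $x^\alpha$. Let $\mathcal A=\mathcal B$ be the set of all these monomials. It has at most $(n+1)(\ell+1)\ell e^{H/k}=O(\ell^4M^{1/k})$ members, each costing at most $2d$ variables. Now apply Lemma 2.2. □

### 2.3. An Illustrative Example

Let $n=2$. For $d=3$ we have $q=2$, and the only new linear form is $t=x_1+x_2$. For instance, Lemma 2.1 gives

$$x_1^2x_2=\tfrac13(t^3-x_1^3)-\tfrac13x_2^2\,(2x_1+t).$$

For any $d$, Step 2 can be omitted when $n=2$, because $m_\beta$ depends on $x_2$ alone. The terms with $\beta=0$ need no variables in Steps 3 and 4, and $t_0=x_1$. The size is therefore $2+(q-1)+4(q-1)=5q-3$. Table 2 compares it with two usual choices.

*Table 2. Number of unknowns for two dense equations of degree $d$.*

| $d$ | 24 | 99 | 399 |
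|---|---|---|---|
| One new unknown per mixed monomial | 278 | 4853 | 79403 |
| Univariate polynomials in linear forms | 25 | 100 | 400 |
| Procedure 1 | 22 | 47 | 97 |

## 3. Bounding the Size from Below

An admissible form may contain arbitrarily many constants, so they cannot be counted directly. Moreover, when the form is singular, its derivatives of bounded order need not determine those of $\psi$. We first remove both difficulties.

### 3.1. Reduction to a Normal System

A *normal system of order $Q$* is an equation

$$z=L\xi+\sum_{k=2}^d\sum_{j=1}^Q h_{jk}\,(\lambda_{jk}\cdot z)(\mu_{jk}\cdot z)^{k-1}+B(z,z). \tag{3.1}$$

Here $\xi\in R^n$, the vectors $z,h_{jk},\lambda_{jk},\mu_{jk}$ lie in $R^Q$, $L$ is a matrix, and $B$ is a bilinear map. We call the system separable if $B=0$.

Comparing degrees shows that (3.1) has a unique formal solution $z=z^{[1]}(\xi)+z^{[2]}(\xi)+\cdots$, with $z^{[m]}$ homogeneous of degree $m$. We say that it *generates* the maps

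$$x\mapsto y^0+C\sum_{m=1}^d z^{[m]}(x-x^0), \tag{3.2}$$

where $x^0,y^0\in R^n$ and the $n\times Q$ matrix $C$ are arbitrary.

Factorable components are definable in the structure $R_{\rm an,exp}$, which is o-minimal [6]. We use the following standard facts about definable sets and maps [5, Chs. 3, 4, 6, 7].

- **(O1)** A definable function of one variable has one-sided limits in $[-\infty,\infty]$. For each $k$, it is of class $C^k$ outside a finite set.
- **(O2)** From a definable family of non-empty sets, one can choose elements definably.
- **(O3)** Given finitely many definable sets, a definable map and $k$, there is a finite cylindrical cell decomposition compatible with the sets such that the map is $C^k$ on each open cell in its domain.
- **(O4)** Projection does not increase dimension. The dimension of a definable family is at most that of its base plus the largest dimension of a fibre.

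LEMMA 3.1. *Let $g(x,\varepsilon)$ be definable and of class $C^1$ in $x$, for $x$ in an open box and $0<\varepsilon<\varepsilon_0$. If $g\to0$ pointwise as $\varepsilon\to0$, then, for each $j$, $\partial g/\partial x_j\to0$ pointwise on some smaller open box.*

*Proof.* By (O1), $\partial g/\partial x_j$ has a limit at each $x$. The sets on which this limit is zero, positive and negative are definable, so one of them contains an open box.

Suppose the limit is positive on a box. By (O2), there is a definable $\tau(x)>0$ such that $\partial g/\partial x_j>\tau(x)$ for $\varepsilon<\tau(x)$. By (O3), $\tau\ge\tau_0>0$ on a smaller box. For $x$ in that box, a fixed small $h>0$ and all small $\varepsilon$, we get

$$g(x+he_j,\varepsilon)-g(x,\varepsilon)\ge\tau_0h.$$

This contradicts $g\to0$. A negative limit is excluded in the same way. □

THEOREM 3.1. *If $\psi$ has an admissible semiseparable form of size $N$, then $\psi$ is a coefficientwise limit of maps generated by normal systems of order $5N$. If the form is separable, the normal systems can be taken separable.*

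*Proof.* Put $v=(u,y)\in V=U\times Y\subset R^N$ and $P=\dim w=N+n\le2N$.

*Case (R).* Near the given solution $w^0$, the solution set is a $C^d$ graph $y\mapsto(x(y),u(y))$. Since $\psi(x(y))=y$, the derivative of $x(y)$ is invertible. Thus the kernel of $f'(w^0)$ contains no non-zero vector whose $x$-part is zero. It follows that $\partial f/\partial v$ is non-singular and that $v$ is locally a $C^d$ function of $x$.

Put $z=w-w^0$, and adjoin the equations $x-x^0=\xi$ to $f=0$. The resulting square system has a non-singular linear part in $z$. Expand it to order $d$ and multiply by the inverse of this linear part. For each $j$ and $k\ge2$, the components contribute one constant vector times $z_j^k$. The products in (1.3) contribute $B(z,z)$.

After padding with zeros, this is (3.1) with $Q=5N$, up to a remainder $o(\|z\|^d)$. The remainder does not affect the Taylor polynomial of $z(\xi)$ of degree $d$. Hence $\psi$ itself has the form (3.2).

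*Case (F).* We approximate the form by non-singular systems of a similar structure.

*Step 1 (Number of equations).* Suppose $r>P+1$. Consider the pairs $(w,A)$, where $A$ is a $(P+1)\times r$ matrix, $f(w)\ne0$ and $Af(w)=0$. By (O4), they form a set of dimension at most

$$P+(P+1)(r-1)<(P+1)r.$$

So some matrix $A$ occurs in no such pair. The system $Af=0$ has the same solutions as $f=0$, is of the same kind, and satisfies (F). We may therefore assume $r\le P+1$.

*Step 2 (Regularization).* For $x\in X$, $a\in R^N$ and $\varepsilon>0$, use (O2) to choose a definable minimizer $v(x,a,\varepsilon)$ of

$$\varepsilon^{-1}\|f(x,v)\|^2+\|v-a\|^2,\qquad v\in V, \tag{3.3}$$

where the norms are Euclidean. Since $f(x,\cdot)$ has a zero in $V$, the minimizer satisfies $\|f\|^2\le\varepsilon\max_{v'\in V}\|v'-a\|^2$. As $\varepsilon\to0$, every limit point of the minimizer is thus a zero of $f(x,\cdot)$. By compactness and the definition of a form, its $y$-part satisfies

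$$y(x,a,\varepsilon)\to\psi(x). \tag{3.4}$$

*Step 3 (Non-singularity).* By (O1), finitely many break points, including the end points, divide each side of $X\times V$ into open intervals on which all components are $C^{d+1}$.

Apply (O3) with $\varepsilon$ as the last coordinate, and take the cell immediately above $\varepsilon=0$ over an open cell of the base. After shrinking, we obtain open boxes $X'\subset X$ and $A'\subset R^N$, and a number $\varepsilon_0>0$, with the following properties on $X'\times A'\times(0,\varepsilon_0)$:

- $v(x,a,\varepsilon)$ is of class $C^d$;
- no coordinate of $x$ is a break point;
- each $v_j$ either equals a fixed break point or stays in one of the open intervals.

Let $J$ be the set of indices $j$ of the latter kind, and treat the other coordinates of $v$ as constants. With $p=f(x,v)/\varepsilon$, the minimizer satisfies

$$f(x,v)-\varepsilon p=0, \tag{3.5a}$$

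$$v_j+\sum_{i=1}^r p_i\frac{\partial f_i}{\partial v_j}(x,v)=a_j,\qquad j\in J. \tag{3.5b}$$

Eliminating $p$ gives an identity $\Phi(x,v_J(x,a,\varepsilon),\varepsilon)=a_J$, where the map $\Phi$ does not depend on $a$. Differentiating with respect to $a_J$, we find

$$\frac{\partial\Phi}{\partial v_J}\,\frac{\partial v_J}{\partial a_J}=I.$$

Hence $\partial\Phi/\partial v_J$ is non-singular. It is the Schur complement of the block $-\varepsilon I$ in the Jacobian of (3.5) with respect to $(v_J,p)$. That Jacobian is therefore non-singular as well.

*Step 4 (Passage to the limit).* Fix $a\in A'$. Starting from (3.4), apply Lemma 3.1 finitely many times. This gives a point $x^0\in X'$ at which all derivatives of $y(\cdot,a,\varepsilon)-\psi$ of order at most $d$ tend to zero. So the Taylor polynomial $\psi_\varepsilon$ of degree $d$ of $y(\cdot,a,\varepsilon)$ at $x^0$ tends to $\psi$.

Fix $\varepsilon$, and let $z$ be the deviation of $(x,v_J,p)$ from its value at $x^0$. Its dimension is at most $2P+1\le5N$. Expand (3.5) as in Case (R). For each non-constant coordinate $w_j$, with deviation $z_j$, and each $k=2,\dots,d$, the components contribute two terms:

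- a constant vector times $z_j^k$;
- a constant vector times $z_j^{k-1}$ times a linear form in the deviation of $p$.

Thus there are at most $2P\le5N$ terms for each $k$. The products in (1.3) contribute only terms of degree at most two. Inverting the linear part gives (3.1) up to $o(\|z\|^d)$, with $B=0$ in the separable case. Hence $\psi_\varepsilon$ has the form (3.2). □

### 3.2. Counting Parameters

Call $\psi$ *general* if its coefficient vector is not a zero of any non-zero polynomial that has rational coefficients and degree less than $d$ in each variable. There are countably many such polynomials, so almost every $\psi$ is general.

There is also an explicit example. Besicovitch [3] proved that, for distinct primes $p_1,\dots,p_M$, the numbers $\prod_lp_l^{\nu_l/d}$ with integers $0\le\nu_l<d$ are linearly independent over the rationals. Consequently

$$\psi_i^*(x)=\sum_{|\alpha|\le d}p_{i\alpha}^{1/d}\,x^\alpha,\qquad i=1,\dots,n, \tag{3.6}$$

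is general when the $p_{i\alpha}$ are the first $M$ primes in any order.

LEMMA 3.2. *Let $\Pi:R^K\to R^m$, $K\ge1$, be a polynomial map of degree at most $5d$ with rational coefficients. If a vector formed by $m$ of the $M$ coefficients of a general $\psi$ lies in the closure of the image of $\Pi$, then $K>m/10$.*

*Proof.* Suppose $K\le m/10$. The $d^m$ products $\prod_l\Pi_l^{\nu_l}$ with $0\le\nu_l<d$ have degree at most $\delta=5d(d-1)m$. They lie in a rational vector space of dimension

$$\binom{\delta+K}{K}\le\Big(\frac{e(\delta+K)}{K}\Big)^K\le(136\,d^2)^{m/10}<d^m.$$

Here we used that the second expression increases with $K$, and that $136<2^8\le d^8$. The products are therefore linearly dependent over the rationals. This gives a non-zero rational polynomial, of degree less than $d$ in each variable, that vanishes on the image of $\Pi$ and hence on its closure. That contradicts generality. □

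THEOREM 3.2. *Let $\psi$ be general. The size $N$ of an admissible form satisfies*

$$750\,dN^2>M\qquad\text{if the form is separable,} \tag{3.7a}$$

$$750\,dN^2+1250\,N^3>M\qquad\text{if it is semiseparable.} \tag{3.7b}$$

*Proof.* Let $Q=5N$. The data in (3.1) and (3.2), apart from $B$, consist of

$$3Q^2(d-1)+2Qn+2n\le3Q^2d$$

real parameters. The map $B$ adds $Q^3$ more.

The coefficients of $z^{[m]}$ are polynomials in these parameters, with integer coefficients and of degree at most $4m-3$. This is clear for $m=1$. Inductively, a term of degree $k\ge2$ in (3.1) contributes degree at most $(k+1)+(4m-3k)\le4m-3$. So the $M$ coefficients of (3.2) are such polynomials of degree at most $5d$. Theorem 3.1 and Lemma 3.2 now give (3.7). □

### 3.3. Systems of Fixed Degree

For fixed $d$, Theorem 3.2 is not always sharp. For cubic systems, (3.7b) gives only the order $n^{4/3}$, whereas Theorem 2.2 uses the order $n^2$. We close the gap by studying the homogeneous part $\psi^{[d]}$ of degree $d$.

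LEMMA 3.3. *Let $\psi$ be generated by a normal system of order $Q$. Put $D=d+1$ and $T(s,\xi)=s\cdot\psi^{[d]}(\xi)$, where $s\in R^n$.*

*a) $T$ is a sum of at most $4^dd^2Q$ products of two polynomials, each of degree at most $D-\lceil D/3\rceil$.*

*b) If the normal system is separable, $T$ is a sum of at most $4^dd^2Q$ products of three polynomials, each of degree at most $\lfloor D/2\rfloor$.*

*Proof.* Adjoin to $z$ the powers $(\mu_{jk}\cdot z)^l$, $2\le l\le k-1$. Define each as $\mu_{jk}\cdot z$ times the preceding power. Then (3.1) becomes

$$z=L\xi+\tilde B(z,z)$$

in dimension at most $d^2Q$, with $\tilde B$ bilinear and with $L$ and $C$ extended by zeros. If $B=0$, then

$$\tilde B(z,z')=\sum_\rho h_\rho(\lambda_\rho\cdot z)(\mu_\rho\cdot z') \tag{3.8}$$

with at most $d^2Q$ terms.

We have $z^{[1]}=L\xi$ and $z^{[m]}=\sum_{a+b=m}\tilde B(z^{[a]},z^{[b]})$. Hence $T=s\cdot Cz^{[d]}$ is a sum of terms $T_\tau$, one for each ordered binary tree $\tau$ with $d$ leaves. There are at most $4^d$ such trees.

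Attach one more leaf to the root of $\tau$. The tree now has $D$ leaves, and every inner vertex has three neighbours. Place the tensor $\tilde B$ at each inner vertex, the vector $C^{\mathsf T}s$ at the new leaf, and $L\xi$ at every other leaf. Then $T_\tau$ is the contraction of these tensors, with one summation index on each edge.

Some inner vertex has at most $D/2$ leaves in each of its three branches. To find it, start at any inner vertex and move into a branch with more than $D/2$ leaves as long as one exists. This walk never reaches a leaf and never turns back, so it stops.

The largest branch at that vertex has $c$ leaves, where $\lceil D/3\rceil\le c\le D/2$. Sum last over the index on the edge leading to this branch. This writes $T_\tau$ as a sum of at most $d^2Q$ products of two polynomials of degrees $c$ and $D-c$, which proves a).

If $B=0$, substitute (3.8) at that vertex instead. Each $\rho$ gives a product of three polynomials, one for each branch. Their degrees are the numbers of leaves in the branches. This proves b). □

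THEOREM 3.3. *For each $d\ge2$ there is $c_d>0$ such that every general $\psi$ satisfies*

$$N_{\rm sep}\ge c_d\,n^{\lfloor d/2\rfloor+1},\qquad N_{\rm semi}\ge c_d\,n^{\lfloor d/3\rfloor+1}.$$

*Proof.* Take an admissible form of size $N$. Put $\kappa=\lfloor D/2\rfloor$ in the separable case and $\kappa=D-\lceil D/3\rceil$ in the semiseparable case.

Use the coefficients of the factors in Lemma 3.3, with $Q=5N$, as parameters. A polynomial of degree at most $\kappa$ in $2n$ variables has at most $(3n)^\kappa$ coefficients. So the number of parameters is

$$K\le15\cdot4^dd^2N(3n)^\kappa.$$

In the sum of products, the coefficients of the monomials $s_i\xi^\alpha$ with $|\alpha|=d$ are integer polynomials of degree at most three in the parameters. Their number is

$$m=n\binom{n+d-1}{d}\ge n^D/d!.$$

By Theorem 3.1 and Lemma 3.3, the coefficient vector of $\psi^{[d]}$ lies in the closure of the image of this polynomial map. Lemma 3.2 gives $K>m/10$, and hence $N\ge c_dn^{D-\kappa}$. Finally, $\lceil(d+1)/k\rceil=\lfloor d/k\rfloor+1$ for $k=2,3$. □

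### 3.4. The Least Size

The main result now follows.

THEOREM 3.4. *Let $n,d\ge2$, let $X$ be a compact box with non-empty interior, and let $\psi$ be general, for example the system (3.6).*

*a) With constants depending only on $n$,*

$$N_{\rm sep}=\Theta\big(d^{(n-1)/2}\big),\qquad N_{\rm semi}=\Theta\big(d^{\min\{(n-1)/2,\,n/3\}}\big).$$

*b) With constants depending only on $d$,*

$$N_{\rm sep}=\Theta\big(n^{\lfloor d/2\rfloor+1}\big),\qquad N_{\rm semi}=\Theta\big(n^{\lfloor d/3\rfloor+1}\big).$$

*c) As $\min\{n,d\}\to\infty$,*

$$N_{\rm sep}=M^{1/2+o(1)},\qquad N_{\rm semi}=M^{1/3+o(1)}.$$

*The upper bounds hold for every $\psi$ of degree at most $d$, with triangular forms whose components are polynomials.*

*Proof.* The upper bounds follow from Theorems 2.1 and 2.2, since every separable form is semiseparable.

For the lower bounds in a), use (3.7) and $M\ge d^n/(n-1)!$. In (3.7b), at least one of the two terms exceeds $M/2$. The lower bounds in b) are Theorem 3.3.

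For c), (3.7) gives $N_{\rm sep}>(M/(750d))^{1/2}$ and $N_{\rm semi}>(M/(2000d))^{1/3}$. Also $M\ge((n+d)/k)^k$ for every positive integer $k\le\min\{n,d\}$. Hence $n+d=M^{o(1)}$, and the bounds match. □

Sparse matrix techniques are proposed in [8] for handling large separable forms. The reduction in Section 3.1 also limits how sparse such a form can be.

COROLLARY 3.1. *For almost every $\psi$, the number $E$ of non-constant components of any admissible separable form satisfies*

$$E\ge\frac{M-2n-1}{d+2}.$$

*Proof.* Delete the equations that have no non-constant component, so that $r\le E$. Repeat the proof of Theorem 3.1 without Step 1, keeping the expanded equations as they are.

By implicit differentiation, the coefficients of $\psi_\varepsilon$ are rational functions of $x^0$, $y^0$, $\varepsilon$, the value of $p$ at $x^0$, and the derivatives of orders $1,\dots,d+1$ of those non-constant components whose arguments are not fixed at break points. These are at most $E(d+2)+2n+1$ numbers. In Case (R), fewer numbers determine $\psi$ in the same way.

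The rational map depends only on discrete data: the dimensions, the set $J$, and the positions of the non-constant components. If $E(d+2)+2n+1<M$, its image lies in a proper algebraic subset of $R^M$, which is closed and has measure zero. There are only countably many such maps. □

For fixed $n$ and almost every $\psi$, Procedure 1 is thus also optimal in the order of the number of components, which is $d^{n-1}$. Moreover, a square separable form whose size has the least order must have a fixed positive fraction of non-constant components.

For $n=2$ and $d\ge4$, the corollary gives $N(N+2)\ge E\ge d+1$ for square forms. Together with Section 2.3, this shows that for almost every $\psi$ the least size of a square admissible separable form lies between $\sqrt{d+2}-1$ and $5\lceil\sqrt{d+1}\,\rceil-3$.

## 4. Conclusion

For general polynomial systems, we have determined how far the number of unknowns in the two conversions of [8] can be reduced. Triangular forms with polynomial components already attain the least order. Other factorable components, implicit definitions, singular equations and additional equations do not lower it.

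The comparison between the conversions has two exceptions. For fixed $n$ and growing degree, the semiseparable form has a smaller order exactly when $n\ge4$. For fixed $d\ge2$ and growing dimension, it has a smaller order exactly when $d\ne3$.

These results concern size only, and special systems may have much smaller forms. We have not bounded the number of boxes processed. The coefficients produced by Procedure 1 can be large, which may widen the linear enclosures. It remains open whether the least order of size can be attained with enclosures comparable to those of the standard conversion.
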